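# On Feige's Inequality for Random Walks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feige's estimator of the average degree rests on an inequality for sums of independent nonnegative variables. On a real network, it is run on consecutive steps of a random walk. We ask what becomes of the inequality there.

Let $S=f_1(X_1)+\dots+f_r(X_r)$, where $X$ is a finite stationary Markov chain with absolute spectral gap $\gamma$ in the $L^2$ operator norm, and the $f_k$ are nonnegative with mean at most one. We prove that $\Pr[S<\mathbb ES+\delta]\ge 1/e$, the optimal constant of the independent case, once $\delta\ge C\gamma^{-1}\log(2+\gamma r)$. A non-reversible chain shows that this slack has the right order when $\gamma\le1/2$ and $\gamma r$ is large. For arbitrary $\delta>0$, the worst-case probability is of order $\min\{1,\gamma\delta\}$, and it tends to $1/e$ as $\gamma\delta\to\infty$. We deduce a guarantee for Feige's estimator on a single walk.

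## 1. INTRODUCTION

Network statistics are usually analyzed with independent samples and computed with a random walk. Dasgupta, Kumar, and Sarlós [3] study both settings for the average degree. Their estimator Smooth averages bounded functions, so Lezaud's Chernoff bound [13] carries it from one setting to the other. They also run Feige's estimator [4] on consecutive steps of a Metropolis–Hastings walk. That estimator averages raw degrees, whose variance can be far too large for such a bound.

Feige's analysis uses a different tool. For a sum $S$ of independent nonnegative variables with means at most one, $\Pr[S<\mathbb ES+1]$ is at least an absolute constant. The best constant is now known to be $1/e$ [5]. This suggests our question: *does Feige's inequality hold along a random walk, and with the same constant?*

**Our contributions.** Consider a finite stationary chain with gap $\gamma$, in the sense of (1) below. Let $S=\sum_{k\le r}f_k(X_k)$, with $f_k\ge0$ of mean at most one, and put $p=\Pr[S<\mathbb ES+\delta]$.

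- For all $\delta>0$ we have $p=\Omega(\min\{1,\gamma\delta\})$, and this is tight (Theorem 5).
- For each $\eta>0$ there is a $K$ such that $p\ge1/e-\eta$ whenever $\delta\ge K/\gamma$ (Corollary 8).
- We have $p\ge1/e$ whenever $\delta\ge C\gamma^{-1}\log(2+\gamma r)$ (Theorem 9).
- For $\gamma\le1/2$ and large $\gamma r$, a non-reversible chain has $p<1/e$ at $\delta=\frac1{20}\gamma^{-1}\log(\gamma r)$ (Theorem 10).

Thus a slack of a few relaxation times nearly recovers the independent constant, while recovering it exactly costs a logarithm. None of these bounds depends on the number of states or on higher moments. The constants $K$ and $C$ come from compactness and are not explicit. Section 6 applies the results to the average degree.

**Techniques.** A Fourier argument compares $S$ with a sum of independent blocks. We use it to show that a sequence of counterexamples must approach a Poisson law. Near that law, we bound the probability precisely enough to see that the slack gains more than the dependence loses.

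## 2. RELATED WORK

Feige [4] proved his inequality with the constant $1/13$ and conjectured $1/e$. After a series of improvements beginning with [10], Fu et al. [5] proved the conjecture; see also [15, 16]. They combine a theorem of Vlassis and Thomas [20] with Grünbaum's inequality [8]. Our Lemma 6 starts from their argument and determines the equality case among infinitely divisible laws. All of these works assume independence, and we know of no earlier version for Markov chains with any constant.

The Chernoff bounds for chains in [6, 13] require bounded summands. Jara, Komorowski, and Olla [11] allow heavy tails, but prove limit theorems for a fixed chain and function. Rao [18] bounds characteristic functions of walk sums for the Littlewood–Offord problem. Golowich and Vadhan [7] compare a walk with a restarted walk, which is the closest precedent for Lemma 3(a).

Lemma 4(a) is a Markov analogue of the estimates of Klass [12] for independent sums. The treatment of rare large values in Theorem 9 follows the Chen–Stein method [1, 2]. Theorem 10 uses the standard recurrence for patterns that cannot overlap themselves [9].

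## 3. PRELIMINARIES

Let $(X_k)_{k\in\mathbb Z}$ be a stationary Markov chain on a finite set, with transition matrix $P$ and stationary law $\mu$. We assume that, for some $0<\gamma\le1$ and all functions $h$,

$$\operatorname{Var}_\mu(Ph)\le(1-\gamma)^2\operatorname{Var}_\mu(h).\tag{1}$$

Reversibility is not required. For a lazy reversible chain, one can take $\gamma$ to be the gap $\varepsilon(P)$ used in [3]. If $U$ depends on $(X_j)_{j\le k}$ and $U'$ on $(X_j)_{j\ge k+t}$, then (1) and the Markov property give

$$|\operatorname{Cov}(U,U')|\le e^{-\gamma t}\sqrt{\operatorname{Var}U\operatorname{Var}U'}.\tag{2}$$

An *instance* is such a chain together with functions $f_1,\dots,f_r\ge0$ satisfying $\mathbb E_\mu f_k\le1$. For a set $I$ of times, let

$$Z_I=\sum_{k\in I\cap[1,r]}\big(f_k(X_k)-\mathbb E_\mu f_k\big).$$

Then $\mathbb EZ_I=0$ and $Z_I\ge-|I|$. Write $Z=S-\mathbb ES$ and $\sigma=\mathbb E|Z|$. The positive and negative parts $Z_\pm$ each have mean $\sigma/2$, so Markov's inequality gives

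$$\Pr[Z<\delta]\ge1/2\quad\text{if }\sigma\le\delta.\tag{3}$$

We may therefore assume $\sigma>0$. Throughout, $\mathcal P$ is Poisson with mean one, and $\tau_0,\tau_1,\dots$ are independent exponential variables of mean one, independent of everything else.

We use the following results. The first is [20, Theorem 1], also stated as [5, Theorem 2.1], after an affine change of variables and with the Dirichlet weights written through exponentials.

THEOREM 1 (VLASSIS AND THOMAS [20]). *Let $B>0$, and let $Y_1,\dots,Y_n\ge-B$ be independent with $\mathbb EY_b\le0$. Put $G=\Pr[\sum_bY_b\tau_b>B\tau_0\mid Y_1,\dots,Y_n]$. Then $\Pr[G\ge\beta]\le1-\beta$ for all $\beta\in[0,1]$.*

THEOREM 2 (CLASSICAL; SEE [14]). *(a) Consider a triangular array with independent entries in each row, which tend to zero in probability uniformly over the row. Any limit in law of the row sums is infinitely divisible. If the entries are bounded below by $-o(1)$, its Lévy measure lives on $(0,\infty)$.*

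*(b) (Raikov) If a sum of two independent variables is Poisson, then each is a shifted Poisson variable, possibly constant.*

We also use that log-concavity of a law is preserved by convolution and weak limits, and that a log-concave density has a log-concave tail function [19].

## 4. AN INEQUALITY FOR EVERY SLACK

### 4.1 Windows of the walk

Fix an integer $\ell\ge1/\gamma$ and let $W_k=Z_{[k,k+\ell)}$. Congruences in this section are modulo $\ell$. We begin by relating the characteristic function of $Z$ to those of its windows.

LEMMA 3. *For real $\theta$, let $\phi=\mathbb Ee^{i\theta Z}$ and $\phi_k=\mathbb Ee^{i\theta W_k}$.*

*(a) $\displaystyle\sum_{j=1}^{\ell}\Big|\phi-\prod_{k\equiv j}\phi_k\Big|^2\le1/\gamma$.*

*(b) If $|\phi|^2\ge1/2$, then $\sum_{k\in\mathbb Z}(1-|\phi_k|^2)\le18\ell\,(1-|\phi|^2)$.*

PROOF. Let $v_k(x)=\mathbb E[\exp(i\theta Z_{[k,\infty)})\mid X_k=x]$, and let $a_k$ be its norm in $L^2(\mu)$. Since $|v_k|=|Pv_{k+1}|$, (1) gives
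$$a_k^2\le a_{k+1}^2-\gamma\operatorname{Var}v_{k+1}.$$
We have $v_k=1$ for $k>r$ and $\mathbb Ev_k=\phi$ for $k\le1$. Hence $a_k$ is nondecreasing, $|\phi|\le a_k\le1$, and

$$\gamma\sum_k\operatorname{Var}v_k\le\sum_k(a_{k+1}^2-a_k^2)\le1-|\phi|^2.\tag{4}$$

Note also that $v_k(X_k)=\mathbb E[e^{i\theta W_k}v_{k+\ell}(X_{k+\ell})\mid X_k]$.

(a) By Cauchy–Schwarz, $|\mathbb Ev_k-\phi_k\mathbb Ev_{k+\ell}|^2\le(1-|\phi_k|^2)\operatorname{Var}v_{k+\ell}$. Put $\rho_k=\phi_{k-\ell}\phi_{k-2\ell}\cdots$. Telescoping gives
$$\phi-\prod_{k\equiv j}\phi_k=\sum_{k\equiv j}\rho_k(\mathbb Ev_k-\phi_k\mathbb Ev_{k+\ell}),\qquad\sum_{k\equiv j}|\rho_k|^2(1-|\phi_k|^2)\le1.$$
By Cauchy–Schwarz again, the $j$th term of (a) is at most $\sum_{k\equiv j}\operatorname{Var}v_k$. Now use (4).

(b) On unit vectors, $d(U,U')=(1-|\mathbb EU\overline{U'}|^2)^{1/2}$ obeys the triangle inequality, since it is proportional to the Hilbert–Schmidt distance between the two rank-one projections. Apply it along the sequence
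$$e^{i\theta W_k},\qquad e^{i\theta W_k}\,\frac{v_{k+\ell}(X_{k+\ell})}{a_{k+\ell}},\qquad\frac{v_k(X_k)}{a_k},\qquad1.$$
The three squared distances are $\operatorname{Var}(v_{k+\ell})/a_{k+\ell}^2$, then $1-a_k^2/a_{k+\ell}^2$, then $\operatorname{Var}(v_k)/a_k^2$. As $a_k^2\ge1/2$,
$$1-|\phi_k|^2\le6\big(\operatorname{Var}v_{k+\ell}+a_{k+\ell}^2-a_k^2+\operatorname{Var}v_k\big).$$
By (4), the sum over $k$ is at most $6(2/\gamma+\ell)(1-|\phi|^2)$. □

The next lemma shows that the first moment of $Z$ controls the second moment of its negative part.

LEMMA 4. *(a) For some residue $j$, we have $\sum_{k\equiv j}\mathbb E\min\{W_k^2/\sigma,|W_k|\}=O(\sigma)$.*

*(b) $\mathbb EZ_-^2=O(\sigma^2+\sigma/\gamma)$.*

PROOF. (a) Let primes denote independent copies. We have
$$1-|\phi|^2=\mathbb E[1-\cos\theta(Z-Z')]\le2\sigma|\theta|,$$
so Lemma 3(b) applies for $0<\theta\le1/(4\sigma)$. Integrate it over this range against $\theta^{-2}d\theta$, using
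$$\Omega\big(\min\{y^2/\sigma,|y|\}\big)\le\int_0^{1/(4\sigma)}\frac{1-\cos\theta y}{\theta^2}\,d\theta\le\frac\pi2|y|.$$
This bounds $\sum_k\mathbb E\min\{(W_k-W_k')^2/\sigma,|W_k-W_k'|\}$ by $O(\ell\sigma)$. The function $\min\{y^2/\sigma,|y|\}$ is within a factor of two of a convex function. Jensen's inequality therefore lets us drop $W_k'$ at the cost of that factor. Now average over $j$.

(b) Take $\ell=\lceil1/\gamma\rceil$ and $j$ as in (a). Let $\bar W_k=\min\{W_k,\sigma\}$ and $\bar Z=\sum_{k\equiv j}\bar W_k\le Z$. By (a), $|\mathbb E\bar Z|=O(\sigma)$. Since $W_k\ge-\ell$,
$$\bar W_k^2\le(\sigma+\ell)\min\{W_k^2/\sigma,|W_k|\}.$$
By (2), terms of $\bar Z$ that are $t$ windows apart have correlation at most $e^{1-t}$. Thus $\operatorname{Var}\bar Z=O(\sigma(\sigma+\ell))$. Finally, $\mathbb EZ_-^2\le\mathbb E\bar Z^2$. □

### 4.2 The bound and its tightness

THEOREM 5. *There is an absolute $c>0$ such that $\Pr[Z<\delta]\ge c\min\{1,\gamma\delta\}$ for every instance and every $\delta>0$. For given $\gamma$ and $\delta$, the infimum over instances is at most $\gamma\delta$.*

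PROOF. By (3), assume $\sigma>\delta$. Cauchy–Schwarz and Lemma 4(b) give
$$\Pr[Z<0]\ge\frac{(\mathbb EZ_-)^2}{\mathbb EZ_-^2}=\Omega\Big(\frac{\gamma\sigma}{1+\gamma\sigma}\Big),$$
which proves the first claim.

For the second, take the chain on $\{0,1\}$ that resamples from $\mu$ with probability $\gamma$ and otherwise stays put. Let $\mu(0)=p=\delta/(r+\delta)$ and $f_k(x)=x/(1-p)$. Then $Z=\delta$ unless the chain visits $0$. A visit has probability at most $p+r\gamma p$, which tends to $\gamma\delta$ as $r\to\infty$. □

## 5. THE CONSTANT $1/e$

No fixed slack permits a larger constant. Indeed, let the summands be independent, equal to $r+\delta$ with probability $1/(r+\delta)$ and zero otherwise. Then $\Pr[Z<\delta]\to1/e$ as $r\to\infty$ [4].

### 5.1 The only extremal limit

LEMMA 6. *Let $\zeta\not\equiv0$ be integrable and infinitely divisible, with Lévy measure $\nu$ on $(0,\infty)$ and $\mathbb E\zeta\le0$. If $\Pr[\zeta<0]\le1/e$, then $\zeta$ is distributed as a positive multiple of $\mathcal P-1$.*

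PROOF. Write $\zeta$ as the sum of $\mathbb E\zeta$, a Gaussian term $\sqrt v\,g$, and the compensated sum of the points $y_i$ of a Poisson process with intensity $\nu$. With a fresh standard Gaussian $g'$, put
$$\omega=\sqrt v\,g'+\sum_iy_i(\tau_i-1),\qquad s^2=v+\sum_iy_i^2,\qquad G=\Pr[\zeta+\omega>0\mid g,(y_i)].$$

*Step 1: $\Pr[G\ge\beta]\le1-\beta$ for all $\beta\in[0,1]$.* First let $v=0$ and $\nu$ be finite, so that $\zeta=\sum y_i-c$ with $c>0$. Give the points independent uniform labels in $[0,1]$, and split $[0,1]$ into $n$ equal bins. Apply Theorem 1 with $B=c/n$ and $Y_b$ equal to the sum in bin $b$ minus $c/n$. Call the resulting conditional probability $G_n$.

For large $n$ the points lie in distinct bins, so the conditional law of $\sum Y_b\tau_b-B\tau_0$ tends to that of $\zeta+\omega$. Hence $\liminf G_n\ge G$. By Fatou's lemma, $\Pr[G\ge\beta]\le1-\beta'$ for every $\beta'<\beta$, as required.

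In general, delete the points below $1/n$ together with their compensation. Replace $\sqrt v\,g$ by compensated points of size $1/n$ and intensity $vn^2$. Under a suitable coupling and along a subsequence, the resulting variables converge to $\zeta$ almost surely. By the central limit theorem, the conditional laws of their $\omega$'s converge as well. The same limiting argument applies.

*Step 2: lower bounds on $G$.* Condition on $g$ and the points, with $s>0$. Then $\omega/s$ has a log-concave density, mean $0$ and variance $1$. Let $F$ be the tail function of any variable $U$ with these properties. Since $F(U)$ is uniform, Jensen's inequality gives
$$\log F(0)\ge\mathbb E\log F(U)=-1.$$
Equality forces $\log F$ to be affine on the support, which means $U\sim\tau_0-1$.

Moreover, for each $\eta>0$ there is an $\epsilon(\eta)>0$ such that

$$\max_iy_i\le(1-\eta)s\quad\Longrightarrow\quad\Pr[\omega>\epsilon(\eta)s]\ge1/e.\tag{5}$$

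To see this, note that under the hypothesis $\omega/s$ has third moment at most $2(1-\eta)$ and fourth moment at most $9$. If no $\epsilon$ worked, a weak limit would be an equality case with third moment below $2$. But $\tau_0-1$ has third moment $2$.

If $s=0$, then almost surely $\zeta=-c<0$. So $G\ge1/e$ holds whenever $\zeta\ge0$. It also holds whenever $\zeta\ge-\epsilon(\eta)s$ and the hypothesis of (5) is met.

*Step 3: $v=0$, and $\nu$ vanishes near zero.* By Step 1 and the assumption of the lemma, the event $\{\zeta<0,\ G\ge1/e\}$ is null. Put $\epsilon=\epsilon(1/2)$. If $v>0$, then with positive probability no point exceeds $\sqrt v/2$ and $-\epsilon\sqrt v<\zeta<0$. This is a contradiction.

Suppose next that $\nu((a,2a])>0$ for arbitrarily small $a$. Write $\zeta=\zeta'+\sum_{y_i>a}y_i$, where the two terms are independent. For small $a$ we have $\mathbb E\zeta'\le-d$, with $d>0$ independent of $a$. So $\zeta'\le-d$ with positive probability.

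Given such a $\zeta'$, with positive probability all points above $a$ lie in $(a,2a]$ and $-2a\le\zeta<0$. Indeed, add such points one at a time and stop just before reaching zero. On this event $s^2\ge a(d-2a)$, so $2a\le\min\{\epsilon,1/2\}s$ for small $a$. This is again a contradiction.

*Step 4: all points have the same size.* After scaling, we now have $\zeta=\sum y_i-1$ and $\int y\,d\nu\le1$, and all points are at least some $a>0$. Suppose $\nu$ is not the unit mass at $1$.

Replace each point $y\ge1$ by $1$, and each point $y<1$ by $(1-t)y$, where $0<t\le1/2$. The expected sum is now below one. Restore it to one by adding independent Poisson points of size $1$. Denote the new quantities by $\tilde\zeta,\tilde s,\tilde G$.

Consider the event that $\zeta\ge0$ or a point was added. Its probability is strictly larger than $\Pr[\zeta\ge0]\ge1-1/e$. On this event, if a point of size $1$ is present then $\tilde\zeta\ge0$. Otherwise $\tilde\zeta\ge-t$, and there are at least two points, all in $[a/2,1]$. Then $\tilde s\ge a/2$, and the largest point is at most $(1+a^2/4)^{-1/2}\tilde s$. For small $t$, Step 2 gives $\tilde G\ge1/e$ in both cases. This contradicts Step 1 applied to $\tilde\zeta$. □

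LEMMA 7. *Suppose a sequence of instances and slacks has $\gamma\delta\to\infty$ and $\Pr[Z<\delta]<1/e$. Then, along a subsequence, $Z/\sigma\to\frac e2(\mathcal P-1)$ in law and $\delta/\sigma\to0$.*

PROOF. By (3), $\sigma>\delta$. Pass to a subsequence with $Z/\sigma\to\zeta$ in law. By Lemma 4(b), $Z_-/\sigma$ is bounded in $L^2$, so $\mathbb E\zeta_-=1/2$. Fatou's lemma gives $\mathbb E\zeta_+\le1/2$. The portmanteau theorem gives $\Pr[\zeta<0]\le1/e$.

Take $\ell=\lceil\sqrt{\delta/\gamma}\rceil$, so that $\gamma\ell\to\infty$ and $\ell/\sigma\to0$. Apply Lemma 3(a) at frequency $\theta/\sigma$ and integrate against $e^{-|\theta|}d\theta$. Some residue $j$ contributes at most $2/(\gamma\ell)$.

Let $Z^*$ be the sum of independent copies of the $W_k$ with $k\equiv j$. Along a further subsequence, the characteristic function of $Z^*/\sigma$ tends almost everywhere to that of $\zeta$. Hence $Z^*/\sigma\to\zeta$ in law. Its summands have mean zero and are at least $-\ell/\sigma$, so Theorem 2(a) applies.

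By Lemma 6, $\zeta$ is a multiple of $\mathcal P-1$, and $\mathbb E\zeta_-=1/2$ fixes the multiple. Since $\Pr[\zeta\le0]=2/e>1/e$, we must have $\delta/\sigma\to0$. □

COROLLARY 8. *For each $\eta>0$ there is a $K$ such that every instance satisfies $\Pr[Z<K/\gamma]\ge1/e-\eta$.*

PROOF. Otherwise Lemma 7 and the portmanteau theorem would give $\Pr[\mathcal P<1]\le1/e-\eta$. □

### 5.2 A logarithmic slack suffices

THEOREM 9. *There is an absolute constant $C$ such that every instance satisfies $\Pr[Z<\delta]\ge1/e$ for $\delta\ge C\gamma^{-1}\log(2+\gamma r)$.*

PROOF. Put $N=\lceil\gamma r\rceil+2$ and $\ell=\lceil A\gamma^{-1}\log N\rceil$, where $A$ is a large absolute constant. If the theorem is false, some sequence of instances has $\delta/\ell\to\infty$ and $\Pr[Z<\delta]<1/e$. Pass to the subsequence of Lemma 7, and set
$$x=\frac{e\sigma}{2\ell},\qquad D=\frac\delta\ell-1.$$
Then $D\to\infty$ and $D=o(x)$. Since $\sigma\le2r$, we also have $x\le eN$. All claims below concern sufficiently late terms of the sequence. We will show that the slack gains order $D/x$, while the dependence loses only $O(1/x)$.

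*Step 1: blocks.* Take $N$ consecutive windows from the residue class of Lemma 4(a) that cover $[1,r]$. Let $\xi_1,\dots,\xi_N\ge-1$ be their sums divided by $\ell$. Then

$$\sum_b\mathbb E\min\{\xi_b^2/x,|\xi_b|\}=O(x).\tag{6}$$

Round and cap them by setting $Y_b=\min\{N^2,\lfloor N(1+\xi_b)\rfloor/N\}$, with $Y_b=0$ outside $[1,N]$. Thus $Y_b\ge0$ and $\mathbb EY_b\le1$. Let $Y=\sum Y_b$. If $Y<\mathbb EY+D$, then no block is capped and $Z/\ell\le Y+1-N<\delta/\ell$. Therefore

$$\Pr[Y<\mathbb EY+D]<1/e.\tag{7}$$

Some block is capped with probability at most $1/N$, so $(Y-N)/x\to\mathcal P-1$ in law. The negative parts are bounded in $L^2$, so Fatou's lemma gives $\liminf\mathbb E(Y-N)/x\ge0$. As $\mathbb EY\le N$, it follows that

$$(Y-\mathbb EY)/x\to\mathcal P-1\quad\text{in law}.\tag{8}$$

By (2), events on opposite sides of a full block have covariance at most $N^{-A}$. Below we factor the joint law of at most three such separated tuples at a time. Each tuple takes $N^{O(1)}$ values, each integrand is bounded by $N^{O(1)}$, and there are $N^{O(1)}$ terms. All these exponents are absolute. For large $A$, treating the tuples as independent thus changes each estimate by $O(N^{-2})$. We do so from now on, since the stated errors absorb this.

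*Step 2: runs of large blocks.* Fix an absolute constant $\kappa\in(0,1/2)$, to be chosen in Step 4. The $O(\cdot)$ terms may depend on it. Call $b$ *large* if $Y_b>\kappa x$, and let $p_b\le1/(\kappa x)$ be the probability of this. By (6),
$$\sum_b\mathbb E[Y_b;\ b\text{ large}]=O(x),\qquad\sum_bp_b=O(1).$$
Let $B_b$ be the event that $b$ is large and $b-1$ is not. Define
$$y_b=\frac{Y_{b-1}+Y_b+Y_{b+1}}x,\qquad M=\sum_b1_{B_b},\qquad J=\sum_b1_{B_b}y_b.$$
Let $R_b=Y_b$ if none of $b-1,b,b+1$ is large, and $R_b=0$ otherwise. Put $R=\sum R_b$ and $\bar R=(R-\mathbb ER)/x$.

The coefficient of $Y_j$ in $R+xJ$ is one, with two exceptions:

- It can be zero, and then $j-2$ is large. The expected error is at most $p_{j-2}$.
- It can be two, and then $j-1$ is large and $Y_j\le Y_{j+1}$. The expected error is at most $p_{j-1}$.

Hence

$$\mathbb E|Y-R-xJ|=O(1).\tag{9}$$

Let $\nu=\sum_b\Pr[B_b,\ y_b\in\cdot\,]$, a measure on $(\kappa,\infty)$. Its mass $\Lambda$ and its first moment $m=\mathbb EJ$ are both $O(1)$.

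*Step 3: the runs are nearly compound Poisson.* Let $J^*$ be compound Poisson with Lévy measure $\nu$, independent of $\bar R$. We claim that, if $|h|$ and the Lipschitz constant of $h$ are $O(1)$, then

$$\mathbb Eh\Big(\frac{Y-\mathbb EY}x+m\Big)=\mathbb Eh(\bar R+J^*)+O(1/x).\tag{10}$$

Let $F(u,n,j,y)$ be bounded by $O(1)$ and $O(1)$-Lipschitz in $u$. We first show that

$$\mathbb E\sum_b1_{B_b}F(\bar R,M-1,J-y_b,y_b)=\int\mathbb EF(\bar R,M,J,y)\,d\nu(y)+O(1/x).\tag{11}$$

Fix $b$, and delete from $R$, $M$ and $J$ the terms with index within distance $3$ of $b$. What remains is independent of $(1_{B_b},y_b)$.

On $B_b$ we have $R_{b-1}=R_b=R_{b+1}=0$, and neither $B_{b-1}$ nor $B_{b+1}$ occurs. Each of the four blocks at distance $2$ or $3$ is independent of $Y_b$. So the deleted part of $R$ has expectation at most $4p_b$ on $B_b$. The probability that $B_b$ occurs and a second run is deleted is $O(p_b/x)$. Thus using the reduced sums as the first three arguments changes the $b$th term on the left by $O(p_b/x)$.

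Now factor that term by independence and restore the deleted summands. This costs another $O(p_b/x)$: their contribution to $R$ has mean at most $7$, and they contain a run with probability $O(1/x)$. Summing over $b$ proves (11).

Next let $\psi(u,j)$ be bounded and Lipschitz in $u$. Define
$$T\psi(u,j)=\int\psi(u,j+y)\,d\nu(y),\qquad\Psi(u,n,j)=\sum_{i\ge0}\frac{n!}{(n+i)!}\,T^i\psi(u,j).$$
The bounds for $\Psi$ are at most $e^\Lambda$ times those for $\psi$. Apply (11) to $F(u,n,j,y)=\Psi(u,n+1,j+y)/(n+1)$. The left side is $\mathbb E[\Psi(\bar R,M,J);M\ge1]$, and the integral on the right is $\mathbb E[\Psi(\bar R,M,J)-\psi(\bar R,J)]$. Hence
$$\mathbb E\psi(\bar R,J)=\mathbb E\big[(e^T\psi)(\bar R,0);\ M=0\big]+O(1/x).$$
The choices $\psi(u,j)=h(u+j)$ and $\psi(u,j)=\mathbb Eh(u+J^*)$ both give $(e^T\psi)(u,0)=e^\Lambda\,\mathbb Eh(u+J^*)$. Comparing them and using (9) proves (10).

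*Step 4: the remainder.* We have $0\le R_b\le\kappa x$, and groups of these variables separated by distance at least $4$ are independent. By (6) and $\sum p_b=O(1)$, we have $\sum_{b=1}^N\mathbb E(R_b-1)^2=O(x^2)$. In particular $\mathbb E\bar R^2=O(1)$.

Joint cumulants vanish across independent groups. So the fourth cumulant of $R$ is at most an absolute constant times $\sum_b\mathbb E(R_b-1)^4$. With $R_b'=R_b1[R_b>\sqrt x]$,
$$(R_b-1)^4\le x(R_b-1)^2+\kappa^2x^2(R_b')^2.$$
Let $R'=\sum R_b'$. All terms of $R'$ and $R-R'$ are nonnegative with mean at most one, and each is correlated with at most seven indices. Therefore
$$\operatorname{Var}R\ge\operatorname{Var}R'+2\operatorname{Cov}(R',R-R')\ge\sum_b\mathbb E(R_b')^2-21\sum_b\mathbb ER_b'\ge\frac12\sum_b\mathbb E(R_b')^2,$$
where the last step uses $R_b'\le(R_b')^2/\sqrt x$. Combining these bounds,

$$\mathbb E\bar R^4\le3(\mathbb E\bar R^2)^2+C_1\kappa^2\,\mathbb E\bar R^2+O(1/x),\tag{12}$$

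with $C_1$ independent of $\kappa$. Choose $\kappa$ so that $C_1\kappa^2\le10^{-6}$.

Pass to a subsequence along which $\bar R$ and $\nu$ converge weakly and $m$ converges. By (8) and (10), $\bar R+J^*-m\to\mathcal P-1$. By Raikov's theorem, the limit of $\bar R$ is a centered Poisson variable with some parameter $\beta\ge0$. Fourth moments are bounded, so $\mathbb E\bar R^2\to\beta$. Then (12) and Fatou's lemma give
$$3\beta^2+\beta\le3\beta^2+10^{-6}\beta,$$
so $\beta=0$. Consequently $\mathbb E\bar R^2\to0$, $m\to1$, and $\nu$ tends to the unit mass at $1$.

*Step 5: the gain from the slack.* Put $t=m+D/x$, so that $t\to1$. Let $U=\bar R/t$, and let $\nu'$ be the image of $\nu$ under $y\mapsto y/t$. Then $\nu'$ lives on $(\kappa/2,\infty)$ and has first moment $1-\Delta$, where $\Delta=D/(xt)$.

Let $h(u)=\min\{1,8(1-u)_+\}$. Apply (10) to $h(\cdot/t)$, and keep only the outcomes in which $J^*$ has at most one jump:

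$$\Pr[Y<\mathbb EY+D]\ge e^{-\Lambda}\,\mathbb E\Big[h(U)+\int h(U+y)\,d\nu'(y)\Big]-O(1/x).\tag{13}$$

By Step 4,
$$\alpha:=\nu'((0,\tfrac34])\to0,\qquad q:=\nu'((\tfrac34,\infty))\to1,\qquad w:=\int_{y>3/4}(1-y)\,d\nu'\to0.$$
We claim that for every real $u$,

$$h(u)+\int h(u+y)\,d\nu'(y)\ge1+\alpha+2(w-qu)_+-10^4u^4.\tag{14}$$

Suppose $|u|\le1/8$. Then $h(u)=1$. Also $h(u+y)=1$ for $y\le3/4$, and $h(u+y)\ge2(1-u-y)_+$ for $y>3/4$. Integrating gives (14). If $|u|>1/8$, the right side is at most $2+3|u|-10^4u^4<0$.

Since $\mathbb EU=0$, the quantity $\mathbb E|w-qU|$ is at least both $|w|$ and $q\,\mathbb E|U|/2$. Hence
$$2\,\mathbb E(w-qU)_+=w+\mathbb E|w-qU|\ge w+\tfrac12|w|+\tfrac15\mathbb E|U|.$$
By (12) and $\mathbb EU^2\to0$, we have $\mathbb EU^4\le10^{-5}\,\mathbb EU^2+O(1/x)$. As $U^2\le|U|+U^4$, this gives $10^4\,\mathbb EU^4\le\frac15\mathbb E|U|+O(1/x)$. So the expectation in (13) is at least
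$$1+\alpha+w+\tfrac12|w|-O(1/x).$$

Finally, put $z=(1-\kappa/2)\alpha+w$. Then
$$\Lambda=1-\Delta+\int(1-y)\,d\nu'\le1-\Delta+z.$$
Since $\alpha,w\to0$, we have $e^z\le1+z+z^2\le1+\alpha+w+\frac12|w|$. Thus (13) yields
$$\Pr[Y<\mathbb EY+D]\ge e^{-1+\Delta}-O(1/x).$$
This exceeds $1/e$ because $x\Delta\to\infty$, contradicting (7). □

### 5.3 A logarithmic slack is needed

A spectral gap allows two rare visits to exclude each other for logarithmically many relaxation times. Such exclusion makes it slightly less likely that no visit occurs at all.

THEOREM 10. *Let $\gamma\le1/2$, and let $\gamma r$ exceed a sufficiently large absolute constant. Then some instance of length $r$ has*
$$\Pr\Big[Z<\frac{\log(\gamma r)}{20\gamma}\Big]<\frac1e.$$

PROOF. Toss independent coins with heads probability $q=(1-\gamma)^2$. Let $g$ be the largest integer with $p:=(1-q)q^g\ge1/r$. Let $X_k$ be the length of the current run of heads, capped at $g+1$, so that $\mu(g)=p$.

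With $i^+=\min\{i+1,g+1\}$, we have $Ph(i)=qh(i^+)+(1-q)h(0)$. For $h$ of mean zero, stationarity gives
$$\operatorname{Var}_\mu(Ph)\le q^2\sum_i\mu(i)h(i^+)^2\le q\operatorname{Var}_\mu(h),$$
so (1) holds. Since $2\gamma\le\log(1/q)\le4\gamma$, for large $\gamma r$ we have
$$\frac{\log(\gamma r)}{5\gamma}\le g\le\frac{\log(2\gamma r)}{2\gamma},\qquad p\le\frac4r.$$
Thus $g$ is large and $gp$ is small.

Put $\delta=g/4$ and $r'=\lfloor1/p-\delta\rfloor\le r$. Let $f_k=1_{\{g\}}/p$ for $k\le r'$, and $f_k=0$ afterwards. Then $Z<\delta$ exactly when $g$ is not visited at times $1,\dots,r'$.

Let $a_t$ be the probability of no visit at times $1,\dots,t$, with $a_t=1$ for $t\le0$. A visit at time $t$ excludes visits at the preceding $g$ times and is independent of all earlier ones. Hence, for $t\ge1$,
$$a_{t-1}-a_t=p\,a_{t-g-1}.$$
In particular $a_t\le(1-p)a_{t-1}$. For $t>g$, this gives $a_{t-g-1}\ge(1+gp)a_{t-1}$, and so $a_t\le(1-p-gp^2)a_{t-1}$. Since $pr'\ge1-p(\delta+1)$ and $(r'-g)p\ge1/2$,
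$$a_{r'}\le\exp\big(-pr'-(r'-g)gp^2\big)\le\exp\big(-1+p(\delta+1-g/2)\big)<1/e.\qquad\square$$

## 6. SAMPLE COMPLEXITY OF FEIGE'S ESTIMATOR ON A WALK

Consider a simple graph with $n$ nodes, $m$ edges, and average degree $d_{\rm avg}\ge d_0>0$. Suppose a walk on its nodes has the uniform stationary law and satisfies (1). The lazy Metropolis–Hastings walk on a connected graph is an example.

**Algorithm 1.** Let $0<\epsilon,\eta\le1/2$, and let $C'$ be a large absolute constant.

1. Set $r=\lceil C'\sqrt{n/d_0}/(\gamma\epsilon)\rceil$ and $k=\lceil C'\log(1/\eta)\rceil$.
2. From any node, walk $\lceil\gamma^{-1}\log n\rceil$ steps, and then $2k$ batches of $r$ steps each.
3. Compute the mean degree in every second batch.
4. Return the $\lceil k/8\rceil$th smallest of these $k$ means as $\hat d$.

THEOREM 11. *With probability at least $1-\eta$, we have $\frac{1-\epsilon}2d_{\rm avg}\le\hat d\le(1+\epsilon)d_{\rm avg}$. The number of steps is $O\big(\gamma^{-1}(\epsilon^{-1}\sqrt{n/d_0}\,\log(1/\eta)+\log n)\big)$.*

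PROOF. After the initial steps, each node has probability at most $2/n$. So we may assume stationarity, at the cost of doubling the failure probability.

Apply Corollary 8 to $\deg/d_{\rm avg}$ with slack $\epsilon r$. A batch mean exceeds $(1+\epsilon)d_{\rm avg}$ with probability at most $0.64$.

For the lower tail we separate high and low degrees, as in [4]. Let $t=2\sqrt m$ and $f=\min\{\deg,t\}$. There are $h\le t/2$ nodes of degree above $t$. Let $m_0$ count the edges that avoid them. At most $h^2/2$ edges join two of them, so
$$um:=\sum_vf(v)-m\ge\tfrac34th+m_0,\qquad\sum_vf(v)^2\le t^2h+2mh+2tm_0\le2tum.$$
By (2), the batch mean of $f$ has variance at most $4tum/(\gamma rn)$. Its expectation is $(1+u)m/n$, and $(u+\epsilon)^2\ge4u\epsilon$. By Chebyshev's inequality, it falls below $(1-\epsilon)m/n$ with probability at most $2n/(\gamma r\epsilon\sqrt m)\le0.01$. The same bound holds for $\deg\ge f$.

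Now take events of probability at most $p$, one for each of $j$ retained batches. Work backwards through the batches, tracking the conditional probability of the remaining events given the batch's first node. By (1), each batch multiplies its $L^2$ norm by at most $\sqrt p+e^{-\gamma r}$. So all $j$ events occur with probability at most $(\sqrt p+0.01)^j$.

Expanding the moment generating function, as in [17], shows that the number of such events obeys the Chernoff bound for a binomial with parameter $\sqrt p+0.01$. This parameter is $0.81<7/8$ for overestimates and $0.11<1/8$ for underestimates. The failure probability is therefore $e^{-\Omega(k)}$. □

Apart from the initial steps, this is Feige's bound for independent samples multiplied by the relaxation time.

## 7. CONCLUSIONS

We extended Feige's inequality to finite stationary Markov chains satisfying (1). For arbitrary slack $\delta$, the worst-case probability has order $\min\{1,\gamma\delta\}$. For $\gamma\le1/2$ and large $\gamma r$, the slack that guarantees $1/e$ has order $\gamma^{-1}\log(\gamma r)$.

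Our example for the logarithm is not reversible. We do not know whether slack $O(1/\gamma)$ already gives $1/e$ for a reversible chain and a single function $f$. An explicit constant in Theorem 9 also remains open.
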